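# An Almost Linear Bound on the Number of Source Scans for the Assignment and Transportation Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of source scans needed to solve the assignment problem. A scan, also called a demand query, quotes prices to one source and obtains its most profitable sink and the profit margin. We prove that for every $\varepsilon>0$ there is a deterministic algorithm that solves every $N\times N$ problem with integer weights in $[0,R]$ exactly, using $O(N^{1+\varepsilon}\log 2R)$ scans. At least $N$ scans are necessary. The best earlier bound known to us was $O(N^{3/2})$, even for weights 0 and 1. The result extends to the Hitchcock transportation problem, with additional factors polylogarithmic in the total supply. Only scans are counted: we give no efficient bound on the computation between them.

## 1. Introduction

The basic operation of Bertsekas' algorithm for the assignment problem [1] is to choose a source $i$ and find a sink $j$ that maximizes the profit margin $a_{ij}-p_j$ at the current prices. In [1] the number of sources scanned is used as a measure of performance that does not depend on the machine or the program. By this measure the algorithm did far better in experiments than the Hungarian method. The worst case guarantee of its combined form, however, was the same, $O(N^2)$ scans. This raises the question of how many scans the problem really requires.

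Scaling methods [2], [3] make about $\sqrt N\log(NR)$ passes over the weights. Nisan [4] formalized the scan as a demand query and showed that $O(N^{3/2})$ queries suffice for weights 0 and 1. His main open problem was to close the gap between this bound and the trivial lower bound $\Omega(N)$. Blikstad et al. [5] obtained nearly linear bounds by cutting planes when one query may involve all sources at once, and listed Nisan's problem as open. Demand queries made in few rounds are studied in [6].

We show here that the correct exponent is 1. This holds for weighted problems, for deterministic algorithms, and with scans of sources only.

There are two obstacles. First, a cutting plane step may alter all prices, so that every source has to be scanned again. In Section 3 we construct prices each of which changes only a few times. Second, when the price of a sink falls we cannot ask the sink which source now wants it. In Section 4 we overcome this for augmenting paths that follow a known order. In Sections 5 and 6 we construct an order that all paths follow, apart from portions that can be bypassed along links already discovered. Section 7 assembles the algorithm.

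Several ideas come from elsewhere. The fixed point argument of Proposition 2 is in the style of calibrated forecasting [7]. The hierarchy of Sections 5 and 6 is modeled on directed expander hierarchies [8] and length-constrained expander decompositions [9], and its overlapping clusters on path covers [10]. The mixing argument in Section 6 is the cut-matching game of [11], in a directed form as in [12]. We prove the versions that we need.

Some questions remain open. Our algorithm is a winning strategy in a finite game. It can be computed by exhaustive search, but we know no efficient implementation. Its prices are not ascending and differ from source to source. We also do not know whether the factor $N^\varepsilon$ can be made polylogarithmic.

## 2. The Scanning Game and the Main Result

Consider at most $N$ sources $i$ with supplies $\alpha_i$ and at most $N$ sinks $j$ with demands $\beta_j$. These are given positive integers with $\sum\alpha_i=\sum\beta_j=A$. Every link $(i,j)$ has an unknown integer weight $a_{ij}\in[0,R]$, where $R\ge1$. We wish to maximize $\sum a_{ij}x_{ij}$ over the flows $x\ge0$ that meet all supplies and demands. Denote the optimal value by $\mathrm{OPT}(a)$. The dual problem is to minimize $\sum\alpha_im_i+\sum\beta_jp_j$ subject to $m_i+p_j\ge a_{ij}$.

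A *scan* specifies a source $i$ and prices $p$. It returns a sink $j$ maximizing $a_{ij}-p_j$, together with the maximum. Ties are broken arbitrarily.

**Proposition 1:** For every $\varepsilon>0$ there is a deterministic algorithm that finds optimal primal and dual solutions with
$$O\big(N^{1+\varepsilon}\log^2(2A)\log(2AR)\big)$$
scans, where the constant depends only on $\varepsilon$. For the $N\times N$ assignment problem, $O(N^{1+\varepsilon}\log 2R)$ scans suffice.

For $N\ge2$, a correct deterministic assignment algorithm must scan every source of the zero matrix, so the exponent cannot be less than 1.

We use a scan only as a threshold test. For integers $t_j\in[-1,R]$, it either returns some $j$ with $a_{ij}>t_j$, together with $a_{ij}$, or reports that there is none. For $R=1$ this takes $O(1)$ queries in the model of [4]. A link that has been returned is called *known*. The answers confine each weight to an interval $[a^-_{ij},a^+_{ij}]$, and we call the integer matrices within these intervals *possible*. Once
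$$\mathrm{OPT}(a^-)=\mathrm{OPT}(a^+),\tag{1}$$
a primal solution for $a^-$ and a dual solution for $a^+$ are optimal for $a$.

Consider the game in which we try to reach (1) within a given number of tests, while an adversary gives consistent answers. This is a finite game of perfect information, so one player has a deterministic winning strategy. It is therefore enough to show that, **against each fixed deterministic adversary, some sufficiently short sequence of tests reaches (1)**. We fix such an adversary. From now on, "we can reach" means that a suitable continuation of the sequence exists.

Fix a small $\eta>0$, and put
$$n=\max\{4N,n_0(\eta)\},\qquad L=n^\eta,$$
with $n_0(\eta)$ sufficiently large. Constants in $O(\cdot)$ may depend on $\eta$, except that those in exponents are absolute. We prove Proposition 1 with $\varepsilon=O(\sqrt\eta)$.

## 3. Prices That Seldom Change

Let $Y$ be a finite set and let $\xi=n^{-30}$. Fix a finite family of distributions on $Y$, called *forecasts*, such that every distribution is at total variation distance less than $\xi$ from one of them.

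**Proposition 2:** Consider a finite rooted tree in which the children of each inner node are indexed by the forecasts and each leaf has a label in $Y$. There is a random descent from the root such that, at every node reached, the forecast chosen is within $\xi$ of the conditional distribution of the final label given that node.

**Proof:** Use induction from the leaves. Let $\mu_\nu$ be the distribution of the final label when starting from child $\nu$. Take a continuous partition of unity $(\phi_\nu)$ on the simplex of distributions, with $\phi_\nu$ vanishing outside the $\xi$-ball about $\nu$. By Brouwer's theorem there is a $\mu$ with $\mu=\sum_\nu\phi_\nu(\mu)\mu_\nu$. Choose $\nu$ with probability $\phi_\nu(\mu)$. Q.E.D.

We call such a descent *accurate*. For any function $Y\to[0,1]$, its expectations under the successive forecasts are then within $\xi$ of a martingale, namely its true conditional expectations.

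Suppose that each element of $Y$ specifies a vector $y\in[0,1]^I$, where $|I|\le n^2$. With expectations taken under the current forecast, put
$$\bar y_v=Ey_v,\qquad d^+(u,v)=E(y_u-y_v)^+,\qquad d(u,v)=d^+(u,v)+d^+(v,u).$$
Then $d$ is a pseudometric, with closed balls $B(v,r)$. We will approximate $\bar y$ by a price vector $\pi$ whose coordinates seldom change.

Put $H=\lceil L^\eta\rceil$, $S=\lceil21/\eta\rceil$, and
$$\sigma_s=L^{-s},\qquad\theta_s=L^{-3}H^{3(s-S-1)},\qquad\delta_s=\theta_{s+1}\sigma_{s+1}/10 .$$
Note that $H^S=L^{O(1)}$.

At each scale $s=1,\dots,S$ we maintain subsets of $I$ called *cores*. A core of level $h\ge0$ has $H^h$ original members and an associated radius $r_h=100^h\sigma_s$. There are $O(1)$ levels. Each core $C$ stores a number $z_C$. Write $\bar y_C$ and $d(v,C)$ for the averages of $\bar y_c$ and $d(v,c)$ over its current members.

After each forecast set $f^0=\bar y$, and perform the following steps for $s=1,\dots,S$.

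**Step 1 (Removal):** From each core of level $h$, remove every member that is farther than $6r_h$ from at least a third of the original members. Dissolve any core that has lost more than half of its original members.

**Step 2 (Creation):** For each $v$ in turn, let $h(v)$ be the largest $h$ with $|B(v,r_h)|\ge H^h$. If this ball meets no core of level $h(v)$, create one from $H^{h(v)}$ of its points.

**Step 3 (Reset):** Set $z_C$ equal to the average of $f^{s-1}$ over $C$ if $C$ is new, or if the two differ by more than $\theta_s\sigma_s$.

**Step 4 (Interpolation):** Give a core $C$ of level $h$ the score $20r_h-d(v,C)$ at $v$. Let $\phi_C(v)$ be proportional to
$$(\text{score of }C-\text{largest score at }v+\sigma_s)^+,$$
normalized to sum to 1 over the cores. Set
$$f^s(v)=\sum_C\phi_C(v)\,(z_C+\bar y_v-\bar y_C).$$

Finally, keep a stored copy of $f^S(v)$, renewed whenever it is wrong by more than $\delta_S$. The price $\pi_v$ is this copy truncated to $[0,1]$.

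Call $C$ a *parent* of $v$ if $\phi_C(v)>0$. We record three observations.

(a) Cores of the same level are disjoint. Any two members of a core are within $6r_h$ of a common original member, hence within $12r_h$ of each other.

(b) The largest score at $v$ is at least $7r_{h(v)}$. A parent of $v$ therefore has level $h\ge h(v)$ and lies in $B(v,32r_h)$. For such $h$ we have $|B(v,100r_h)|<H^{h+1}$.

(c) Consequently $v$ has $O(H)$ parents at any time.

**Proposition 3:** The prices always satisfy
$$|\pi_v-\bar y_v|\le L^{-3},\qquad\pi_u-\pi_v\le2d^+(u,v)+n^{-20}.\tag{2}$$
There is an integer $m=L^{O(1)}$ such that, in any accurate descent, with probability at least $0.9$ no price changes more than $m$ times.

**Proof:** Put $e^s=f^s-\bar y$. We show by induction that $e^s$ is Lipschitz in $d$ with constant $H^2\theta_s=\theta_{s+1}/H$. This is clear for $e^0=0$. By Step 3 and the induction hypothesis, every core lying within $O(\sigma_s)$ of $v$ satisfies
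$$|z_C-\bar y_C-e^{s-1}(v)|=O(\theta_s\sigma_s).\tag{3}$$
Hence $|e^s-e^{s-1}|=O(\theta_s\sigma_s)$, which settles pairs with $d(u,v)\ge\sigma_s$. The unnormalized weights in Step 4 are 2-Lipschitz and sum to at least $\sigma_s$. By (c),
$$\sum_C|\phi_C(u)-\phi_C(v)|=O(H\,d(u,v)/\sigma_s).$$
Together with (3), this gives $|e^s(u)-e^s(v)|=O(H\theta_s)\,d(u,v)$ for the remaining pairs, completing the induction.

Thus $e^S$ is 1-Lipschitz and $|e^S|=O(L^{-4})$. Since $\bar y_u-\bar y_v+d(u,v)=2d^+(u,v)$ and $\delta_S\le n^{-21}$, we obtain (2).

Call a quantity *$(k,\delta)$-steady* if time can be divided into $k$ intervals on each of which it varies by at most $\delta$. With probability at least $0.9$, the following hold for all scales, levels and indices.

(F1) The distance $d(u,v)$ passes from at most $2r_h$ to more than $3r_h$ only $O(\log n)$ times.

(F2) The quantity $\min\{d^+(u,v),100r_h\}$ is $(L^{O(1)},\delta_s/(4H^2))$-steady, and $\bar y_v$ is $(L^{O(1)},\delta_0)$-steady.

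(F3) Let $\mathcal N_h(v)$ consist of the points that lie in $B(v,33r_h)$ at some time when $|B(v,99r_h)|\le H^{h+1}$. Then $|\mathcal N_h(v)|=O(H^{h+1}\log n)$.

To verify these we work with the true conditional expectations, since $\xi$ is negligible compared with all the precisions involved. Dubins' inequality [13] states that a nonnegative martingale makes at least $k$ upcrossings of $[a,b]$ with probability at most $(a/b)^k$. This gives (F1).

For (F2), divide the range $[0,r]$ in question into cells of length $\delta/4$, where $\delta$ is the required precision. Each cell is crossed $O((r/\delta)\log n)$ times, and every variation exceeding $\delta$ crosses a cell. Here $r/\delta=L^{O(1)}$.

For (F3), use $H^{h+1}$ slots and true distances. Vacate a slot when its occupant's distance from $v$ exceeds $68r_h$. Whenever the ball of radius $98r_h$ about $v$ has at most $H^{h+1}$ points, give a slot to every point within $34r_h$ that lacks one. There is room, because all occupants lie in that ball. By the maximal inequality, each new occupant stays forever with conditional probability at least $1/2$. So each slot is used $O(\log n)$ times. In all three cases a union bound over polynomially many events completes the verification.

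Assume (F1)–(F3). We first count the cores of level $h$ to which a point $u$ ever belongs. When such a core is created, its members lie within $2r_h$ of $u$ and belong to $\mathcal N_h(u)$. By the time $u$'s membership ends, at least a third of them have been farther than $3r_h$ from $u$. This is clear if $u$ is removed. If instead the core dissolves, there are two possibilities. Either every removed member was farther than $3r_h$ from $u$ when removed, or one was not, and then the third that caused its removal was. By (F1) and (F3), $u$ belongs to $O(H\log^2n)$ cores in all.

A parent of $v$ of level $h$ has at least $H^h/2$ members in $\mathcal N_h(v)$. Hence only $O(H^2\log^3n)$ cores are ever parents of $v$.

Next fix $v$ and $C$. Average $d^+(v,c)$ and $d^+(c,v)$, each truncated at $100r_h$, over the current members $c$ of $C$. During the life of $C$, both averages are
$$(L^{O(1)},\ \delta_s/H^2)\text{-steady}.\tag{4}$$
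Indeed, replace each term by the step function supplied by (F2). Each step and each removal alters the average by $O(\sigma_s/H^h)$, so its total variation is $L^{O(1)}\sigma_s$. This implies (4). If the two averages sum to at most $21r_h$, then by (a) no truncation occurs. Their sum and difference are then $d(v,C)$ and $\bar y_v-\bar y_C$.

We now show that every $f^s(v)$ is $(m_s,\delta_s)$-steady, where $m_0=L^{O(1)}$ and
$$m_s\le H^3\,(m_{s-1}+L^{O(1)}).\tag{5}$$
Let $c$ be a member of $C$ throughout its life. The average of $f^{s-1}$ over $C$ equals
$$f^{s-1}(c)+(\bar y_C-\bar y_c)+O(\theta_s\sigma_s/H).$$
Between consecutive resets it moves by more than $10\delta_{s-1}$. So an interval of steadiness must end in between, either for $f^{s-1}(c)$ or for (4) with $v=c$. Thus $z_C$ is reset at most $m_{s-1}+L^{O(1)}$ times.

For every core that is ever a parent of $v$, cut time at its creation, its dissolution, its resets, and the ends of its intervals in (4). Compare two times in one of the resulting intervals. Only $O(H)$ cores are parents at either time. Their scores and their terms $z_C+\bar y_v-\bar y_C$ move by $O(\delta_s/H^2)$. By (3) these terms lie within $\sigma_s$ of each other. Hence $f^s(v)$ moves by $O(\delta_s/H)\le\delta_s$. This proves (5), and $m=m_S=L^{O(1)}$ bounds the number of price changes. Q.E.D.

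## 4. The Sweep Procedure

Consider an ordered list of at most $n^2$ *positions*, each carrying a real value. We may *visit* a position, and a visit may change any of the values. Values are compared only between visits, and each changes at most $m$ times.

A *chain* consists of positions $p_1<\dots<p_r$ and quantities $g_1,\dots,g_{r+1}$ such that:

- for $i\le r$, $g_i$ is the value of $p_i$ plus a constant;
- $g_{r+1}$ changes at most $m$ times;
- $g_i\le g_{i+1}$ immediately after every visit to $p_i$.

We see the values but not the chains. We want $g_1\le g_{r+1}$ to hold at some moment.

Put $B=\lceil n^{\sqrt\eta}\rceil$ and $K=\lceil2\log_2n\rceil+1$. Let $T=1+2(m+1)K$, and let $s^*$ be the least integer with $2^{s^*}>mn^2$.

**Procedure Sweep($X$),** for a set $X$ of positions. If $X$ is empty do nothing. Otherwise make $m(B+1)+1$ passes. A pass has one *stage* for each $p\in X$, in decreasing order. The stage repeats the following steps $2m+1$ times.

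**Step 1:** Visit $p$.

**Step 2:** Call $\mathrm{Chase}_{s^*}$ on the positions of $X$ that have changed since the preceding stage began. In the first stage, use the beginning of the pass.

Abandon the pass if it is about to make a recursive call of Sweep and more than $|X|/B$ positions of $X$ have changed during the pass.

**Procedure $\mathrm{Chase}_s(Z)$.** If $s=0$ call Sweep($Z$). Otherwise perform rounds $t=1,\dots,T$, each consisting of two steps.

**Step 1:** Call $\mathrm{Chase}_{s-1}$ on the positions of $X$ that changed in round $t-1$. For $t=1$ this set is empty.

**Step 2:** Call Sweep($Z_t$), where $Z_t$ consists of $Z$ and the positions of $X$ that have changed since this call of $\mathrm{Chase}_s$ began.

A pass carries the desired inequality backward along every chain. Changes of value can undo its progress, and Chase restores that progress at a cost proportional to the number of changes.

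**Proposition 4:** Sweep($X$) makes at most $|X|\,n^{O(\sqrt\eta)}$ visits. For every chain with positions in $X$, there is a moment during the call at which $g_1\le g_{r+1}$.

**Proof:** The call makes $O(m^2B|X|)$ visits directly. Each change of a position causes it to be included in $O((m+s^*)T)$ of the recursive calls of Sweep at the next depth. Their arguments therefore have total size $L^{O(1)}|X|$, and each has size at most $|X|/B$. The depth of recursion is $O(1/\sqrt\eta)$, and the first assertion follows.

For the second we use induction on $|X|$. At most $mB$ passes are abandoned, so in some completed pass $g_{r+1}$ is constant. Within this pass call an index $i$ *high* if $g_i>g_{r+1}$, and *low* otherwise. We identify indices with their positions.

*Claim.* Let $i<z$. Suppose that throughout a call $\mathrm{Chase}_s(Z)$ the index $i$ is high and $z$ is low, and that every index of $[i,z)$ which is high at the start lies in $Z$. Then the indices of $[i,z)$ undergo at least $2^s$ changes during the call.

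For $s=0$, let $a$ be the first index after $i$ that equals $z$ or lies outside $Z$. Sweep($Z$) gives a moment with $g_i\le g_a$, so $a$ is then high. Hence $a\ne z$, and $a$ was low at the start. This is one change.

For $s>0$, consider only indices in $[i,z]$, and regard $z$ as lying outside every $Z_t$. An index outside $Z_t$ is low from the start of the call until Step 2 of round $t$ begins. Let $G_t\subset Z_t$ be the set of indices that are high throughout round $t$. It contains $i$. For $v\in G_t$, let $z_t(v)$ be the first index after $v$ outside $Z_t$. The guarantee for Sweep($Z_t$) gives the following.

(A) If $v\in G_t$, each index of $[v,z_t(v)]$ is high at some moment of round $t$.

Call a round $t\ge2$ *quiet* if its Step 1 causes fewer than $2^{s-1}$ changes in $[i,z)$. In a quiet round, the hypothesis of the claim for $s-1$ must fail for the pair $v,z_t(v)$. So some index of $[v,z_t(v))$ is high at the start of the round and did not change in round $t-1$. That is:

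(B) If round $t$ is quiet and $v\in G_t$, then $[v,z_t(v))$ contains an element of $G_{t-1}$.

We show by induction on $e$ that if the $(m+1)e$ rounds ending with round $t$ are quiet, then
$$z_t(v)-v\ge2^e\qquad\text{for all }v\in G_t.\tag{6}$$
The case $e=0$ is trivial. Otherwise put $t_0=t-m-1$. Repeated use of (B) gives
$$v=v_t\le v_{t-1}\le\dots\le v_{t_0}=u,$$
with $v_k\in G_k$ and $[v_k,v_{k-1}]\subset Z_k$. Put $a=z_{t_0}(u)$. For $t_0<k\le t$ we have $[v_k,a)\subset Z_k$, so by (A) the index $a$ is high at some moment of round $k$. In one of these $m+1$ rounds $g_a$ does not change, and for that round $a\in G_k$.

Applying (B) repeatedly to $a$ gives $u'\in G_{t_0}$ with $u'\ge a$ and $[a,u']\subset Z_t$. The intervals $[u,a)$ and $[u',z_{t_0}(u'))$ are disjoint and lie in $[v,z_t(v))$. Each has length at least $2^{e-1}$ by induction. This proves (6).

Since $2^K>n^2$, there cannot be $(m+1)K$ consecutive quiet rounds. So at least two of the rounds $2,\dots,T$ are not quiet, and the claim follows.

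Take $s=s^*$ and $z=r+1$. Fewer than $2^{s^*}$ changes can occur. Hence, if $Z$ contains all initially high indices from $i$ onward, then $i$ is low at some moment of $\mathrm{Chase}_{s^*}(Z)$.

Finally we show that, in the stage of position $p$, every index $i$ with $p_i\ge p$ is low at some moment. Those with $p_i>p$ were each low at some moment of the preceding stage. Any of them that is high when Step 2 begins has therefore changed and is passed to Chase. Thus each of them is low at some moment of every repetition.

If $p_i=p$, choose a repetition in which neither $g_i$ nor $g_{i+1}$ changes. In that repetition $g_i\le g_{i+1}$ and $i+1$ is low, so $i$ is low. The case $i=1$ is the assertion. Q.E.D.

## 5. Layers and the Flow Procedure

We now work in a directed network on a set $V$ of at most $n$ nodes. Node $v$ has an integer capacity $\kappa_v\in[1,n^4]$, and each arc has an integer cost $c\ge1$. One scan at a node, with a threshold for each outgoing arc, returns an arc cheaper than its threshold or reports that there is none. Returned arcs and their costs become known, and some arcs may be known from the start. Assertions about paths that are not known are meant for every possible set of costs.

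Paths are simple. For $f:V\to[0,\infty)$, write $\|f\|=\sum\kappa_vf_v$, and let $f(P)$ be the sum of $f$ over the nodes of $P$. Let $P^\circ$ be $P$ without its last node.

Put $\gamma_j=L^j/2$, and let $J=O(1)$ be the least integer with $\gamma_J\ge8n$. We will construct node weights $w^0\equiv1,w^1,w^2,\dots$, of which there will be $O(1)$. A path has *type* $(q,j)$ if
$$w^q(P)<1\qquad\text{and}\qquad c(P)\le\gamma_j.$$
No path has type $(0,j)$, and a path of type $(q,0)$ is a single node. For $j\ge1$, a greedy division splits a path of type $(q,j)$ into at most $L+1$ disjoint *pieces* of type $(q,j-1)$, joined by single arcs.

For $q,j\ge1$, a *layer* $(q,j)$ is an ordered list of node sets called *clusters*. Each node belongs to $O(\log n)$ clusters, and some members of each cluster are designated *good*. We require the following.

(L1) Every path of type $(q,j)$ divides into consecutive disjoint *segments* that lie in distinct clusters, in the order of the list.

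(L2) If $v$ belongs to a cluster in which it is not good, then $w^q_v\ge2w^{q-1}_v$.

(L3) For every $\ell:V\to[0,\infty)$ there is a $\tau\ge0$ with $\|w^{q-1}\tau\|\le L^9\|\ell\|$ and the following property. For any good members $u,v$ of one cluster there is a known path $P$ from $u$ to $v$ with $c(P)\le L^4\gamma_j$ and $\ell(P^\circ)\le\tau_u+\tau_v$.

Layers determine sequences of nodes $W(q,j)$. Let $W(0,j)$ and $W(q,0)$ each list $V$ once. For $q,j\ge1$, concatenate, over the clusters $Q$ of layer $(q,j)$ in order, the five sequences
$$W(q,j-1)|_Q,\quad W(q-1,j)|_Q,\quad Q,\quad Q,\quad W(q-1,j)|_Q .$$
Here $|_Q$ deletes the nodes outside $Q$, and $Q$ itself is listed in any order. For fixed $\eta$, each node occurs in $W(q,j)$ only polylogarithmically many times.

Fix $\ell$, and the corresponding $\tau$ for each layer. Every path of type $(q,j)$ then has a *skeleton*. This is a subsequence of its nodes that includes both ends and is also a subsequence of $W(q,j)$. Consecutive skeleton nodes are joined by an arc of the path or by a subpath called a *jump*. We define the skeleton recursively on each segment $P'$ given by (L1).

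**Case 1:** If $c(P')\le\gamma_{j-1}$, use its skeleton of type $(q,j-1)$.

**Case 2:** Otherwise, if $w^{q-1}(P')<1$, use its skeleton of type $(q-1,j)$.

**Case 3:** Otherwise take the shortest initial part of $P'$ with $w^{q-1}$-weight at least 1. By (L2), its good nodes have weight more than $1/2$. So it contains a good node $u$ with $\tau_u\le2(w^{q-1}\tau)(P')$. If the part after $u$ has weight less than 1, put $v=u$. If not, choose a good node $v$ after $u$ in the same way, working from the other end, and declare the subpath from $u$ to $v$ a jump. Keep $u$ and $v$. The parts before $u$ and after $v$ have type $(q-1,j)$, and we use their skeletons.

A *routing problem* consists of:

- a list of clusters, with each node in $O(\log n)$ of them;
- supplies $b^+_{v,Q}\ge0$ and demands $b^-_{v,Q}\ge0$ for $v\in Q$;
- positive numbers $D,\Lambda,F$ with $F/\Lambda\ge1/n$.

A *known flow* sends nonnegative amounts along known paths of cost at most $D$. Each path is assigned to a cluster containing its two ends, though it may leave that cluster in between. The supplies and demands must not be exceeded. The paths with $v\in P^\circ$ may carry at most $\Lambda\kappa_v$ in total.

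**Proposition 5:** Let $q,j\ge1$, and suppose the layers $(q',j')$ with $q'\le q$ and $j'<j$ are available. For any routing problem we can reach, with $n^{1+O(\sqrt\eta)}$ scans, one of the following outcomes.

(i) There is a known flow of value at least $F$.

(ii) There are numbers $\psi_{v,Q}\in[0,1]$, and $\ell'\ge0$ with $\|\ell'\|=O(\log n)F/\Lambda$, such that
$$\sum b^+(1-\psi)+\sum b^-\psi\le F+L^{-3}\sum(b^++b^-),\tag{7}$$
and every path $P$ of type $(q,j)$ from $u$ to $v$ inside a cluster $Q$ satisfies
$$\psi_{u,Q}-\psi_{v,Q}\le4c(P)/D+\ell'(P)+L^{-3}.\tag{8}$$

**Proof:** Consider any state of knowledge in which (i) fails. Linear programming duality gives $s^\pm_{v,Q}\ge0$ and $\ell_v\in[0,1]$ with
$$\sum b^+s^++\sum b^-s^-+\Lambda\|\ell\|<F,$$
and with $s^+_{u,Q}+s^-_{v,Q}+\ell(P^\circ)\ge1$ for every known path $P$ of cost at most $D$ from $u\in Q$ to $v\in Q$.

Let $y_{u,Q}$ be the least value of $s^-_{v,Q}+c(P)/D+\ell(P^\circ)$ over known paths $P$ from $u$ to nodes $v\in Q$, truncated at 1. Then $1-s^+\le y\le s^-$, so
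$$\sum b^+(1-y)+\sum b^-y+\Lambda\|\ell\|<F.\tag{9}$$
Moreover $y_{u,Q}-y_{v,Q}\le c(P)/D+\ell(P^\circ)$ for every known path $P$ from $u\in Q$ to $v\in Q$. Choose one such pair $(y,\ell)$ for each such state, and let $Y$ be the finite set of these pairs.

Announce a forecast on $Y$ at the start and after each scan that returns an arc. Compute prices $\pi_{v,Q}$ as in Section 3. Let $\lambda_v$ be the least power of 2 that is at least $n^{-19}$ and at least every expectation of $\ell_v$ announced so far.

Let $W$ be the concatenation of the sequences $W(q',j')$ with $q'\le q$ and $j'<j$. Let $X$ be the concatenation of the $W|_Q$ over the clusters of the routing problem. An occurrence of $u$ in $W|_Q$ is a position with value $\pi_{u,Q}$. To visit it, scan $u$ for an arc $(u,v)$ with $v\in Q$ and
$$\pi_{u,Q}-\pi_{v,Q}>3(c_{uv}/D+\lambda_u).$$
Repeat, with the updated prices, until there is none. The *flow procedure* consists of $\rho=\lceil mL^{11}\rceil$ runs of Sweep($X$).

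Halt early if a price changes more than $m$ times. Also halt if, after an announcement, some known path $P$ from $u\in Q$ to $v\in Q$ violates
$$\pi_{u,Q}-\pi_{v,Q}\le3\big(c(P)/D+\lambda(P^\circ)\big).\tag{10}$$
Until we halt, every returned arc is followed by a change of a price or of some $\lambda_u$. By Proposition 4, every sequence of announcements thus leads to at most $n^{1+O(\sqrt\eta)}$ scans.

If some sequence of announcements reaches (i), we are done. Otherwise label each leaf of the tree of announcements with the pair $(y,\ell)$ of its final state, and take an accurate descent.

Every final label respects the paths already known. So (2) implies (10) throughout the descent, the small errors being absorbed by $\lambda\ge n^{-19}$. A martingale in $[0,1]$ with mean $\mu$ has expected maximum at most $n^{-19}+O(\mu\log n)$, by integration of the maximal inequality. Hence (9) gives $E\|\lambda\|=O(\log n)F/\Lambda$ for the final $\lambda$.

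By Proposition 3 and Markov's inequality, some descent does not halt early and ends with $\|\lambda\|=O(\log n)F/\Lambda$. Fix this descent. From now on $\lambda$ is the final vector, and skeletons are formed with $\ell=\lambda$. Let $\psi$ be the average of the prices at the ends of the $\rho$ runs. Then (7) follows from (9) and (2).

For a path $P$ from $u$ to $v$ inside $Q$, define its *excess* at any moment as
$$\big(\pi_{u,Q}-\pi_{v,Q}-3c(P)/D-3\lambda(P^\circ)\big)^+.$$
Excess is subadditive under concatenation. Let $\underline e_t(P)$ and $\overline e_t(P)$ be its minimum and maximum during run $t$.

Suppose that $P$ has type $(q',j')$ with $q'\le q$ and $j'<j$. To each skeleton node attach a constant, equal to the sum of the allowances between the start of $P$ and that node. An arc $(u,v)$ has allowance $3(c_{uv}/D+\lambda_u)$. A jump $G$ has allowance $3c(G)/D+3\lambda(G^\circ)+\overline e_t(G)$. With these constants the skeleton is a chain during run $t$. Proposition 4 gives
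$$\underline e_t(P)\le\sum_{\text{jumps }G\text{ of }P}\overline e_t(G).\tag{11}$$
Likewise $\underline e_t=0$ for every single arc inside $Q$.

Next let $G$ have type $(q',j')$ with $q'\le q$ and $1\le j'\le j$, and split it into its pieces. In all but $2(L+1)m$ runs, the prices at the ends of all pieces are constant. If $U(G)$ bounds the excess of $G$ at all times, it follows that
$$\sum_t\overline e_t(G)\le2(L+1)m\,U(G)+\sum_{\text{pieces }P''}\ \sum_t\underline e_t(P'').\tag{12}$$
For the path $P$ in (8) take $U(P)=1$. For a jump arising from a segment $P'$ in layer $(q',j')$, we have $c(P')>\gamma_{j'}/L$. By (L3) and (10) we may therefore take
$$U(G)=3L^5c(P')/D+12\,(w^{q'-1}\tau)(P').$$

Apply (12) and (11) alternately, starting from $P$. The subpaths produced from one segment are disjoint and have smaller $q'+j'$. So the process ends, and the segments arising in any one layer are disjoint. Let $\omega$ be the sum of $w^{q'-1}\tau$ over the layers, so that $\|\omega\|=O(L^9)\|\lambda\|$. We obtain
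$$\frac1\rho\sum_t\overline e_t(P)\le O(L^{-10})\big(1+L^5c(P)/D+\omega(P)\big).$$
This gives (8) with $\ell'=3\lambda+L^{-9}\omega$. Q.E.D.

The factors $L^4$ and $L^9$ of (L3) do not appear in (7) or (8). They affect only the number of runs. For this reason losses do not accumulate from one layer to the next.

## 6. Construction of the Layers

We build the layers in order of increasing $q$, and for each $q$ in the order $j=1,\dots,J-1$. The weight $w^q$ starts at zero and only increases, which preserves (L1) and (L2) for layers already built. After the last $j$ we round it up to multiples of $n^{-6}$. We stop as soon as $\|w^q\|<1$.

To build layer $(q,j)$, give node $v$ the *mass* $\mu_v=\kappa_vw_v^{q-1}$. Start with the single cluster $V$. Write $M=\sum_Q\mu(Q)$ for the total mass of the current clusters. In each cluster, divide the mass of each node into tokens of mass $n^{-6}/2$.

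Each cluster keeps a doubly stochastic matrix $\Theta$ on its tokens, initially the identity. We attempt $T'=O(\log^2n)$ successive rounds of the following kind.

**Step 1 (Routing):** Divide the tokens of each cluster into equal halves, by the rule given in the proof below. Apply Proposition 5 twice, once in each direction, with the masses of one half as supplies and those of the other as demands. Use
$$D=4L^3\gamma_j,\qquad\Lambda=L^8,\qquad F=M/2-M/L^2.$$
If both outcomes are (i), go to Step 2. Otherwise go to Step 3.

**Step 2 (Mixing):** The two flows transport most of the mass of each half to the other half. Add fictitious transfers, of total mass at most $2M/L^2$, to obtain in each cluster a doubly stochastic matrix $\Pi$ that exchanges the halves. Replace $\Theta$ by $(\Theta+\Pi\Theta)/2$. This completes the round.

**Step 3 (Splitting):** Take $\psi$ and $\ell'$ from an outcome (ii). Add $L^3\ell'$ to $w^q$. For suitable $t_Q\in[0,1]$, replace each cluster $Q$ by the two clusters
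$$\{v\in Q:\psi_{v,Q}\le t_Q\},\qquad\{v\in Q:\psi_{v,Q}>t_Q-3L^{-3}\},$$
in this order, discarding empty ones. Begin the rounds afresh.

**Proposition 6:** With $n^{1+O(\sqrt\eta)}$ scans we can reach a state in which $\|w^q\|<1$ for some $q=O(1)$, and all layers $(q',j)$ with $q'\le q$ and $j<J$ are available.

**Proof:** After $w^q$ is increased in Step 3, inequality (8) shows that $\psi$ falls by at most $3L^{-3}$ along any path of type $(q,j)$ in $Q$. Such a path lies in the first new cluster until $\psi$ first exceeds $t_Q$, and in the second from then on. So (L1) is maintained.

To control the splitting, let $k_v$ be the number of clusters containing $v$, and consider
$$\Phi=\frac1{\mu(V)}\sum_Q\mu(Q)\log_2\big(n^6\mu(Q)\big)+\log_2\sum_v2^{k_v}.$$
Clusters of zero mass contribute zero to the first term. Both terms are nonnegative, and initially $\Phi=O(\log n)$.

Choose the $t_Q$ independently and uniformly. By (7), $\sum(b^+-b^-)\psi\ge M/(2L^2)$. Supply equals demand in each cluster, so the sum of $b^+-b^-$ over $\{\psi>t_Q\}$ is at most the mass of the lighter side of $t_Q$. The expected total mass of the lighter sides is therefore at least $M/(2L^2)$.

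A split without overlap lowers $\mu(Q)\log_2(n^6\mu(Q))$ by at least the mass of the lighter side. Each member is duplicated with probability at most $3L^{-3}$. While all $k_v$ are $O(\log n)$, duplication raises $\Phi$ by $O(L^{-3}\log^2n)$ in expectation; for the second term this follows from Jensen's inequality. Hence some choice of the $t_Q$ lowers $\Phi$ by at least $L^{-2}/4$. With these choices every $k_v$ remains $O(\log n)$, and Step 3 occurs at most $L^3$ times.

We now specify the halves in Step 1. Suppose a cluster has $k>0$ tokens; note that $k\le2n^{11}$. Let $\Theta_a$ be row $a$ of its matrix minus the uniform vector, and put $\Psi=\sum_a|\Theta_a|^2$. Let $\zeta_a$ be the inner product of $\Theta_a$ with one standard Gaussian vector. Then $\sum\zeta_a=0$, and $\sum\zeta_a^2$ has mean $\Psi$ and second moment at most $3\Psi^2$. By the Paley–Zygmund inequality and Gaussian tail bounds, some outcome satisfies
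$$\sum\zeta_a^2\ge\Psi/2,\qquad(\zeta_a-\zeta_b)^2\le O(\log n)\,|\Theta_a-\Theta_b|^2\quad\text{for all }a,b.$$
Divide the tokens at a median $\zeta^*$. By convexity, Step 2 lowers $\Psi$ by at least
$$\frac14\sum_{a,b}\Pi_{ab}|\Theta_a-\Theta_b|^2\ge\frac{\sum_a(\zeta_a-\zeta^*)^2}{O(\log n)}\ge\frac{\Psi}{O(\log n)}.$$
After $T'$ consecutive completed rounds, all entries of $\Theta$ are at least $1/(2k)$.

The matrix $\Theta$ describes a random walk of $T'$ steps. Start the mass of every token on this walk. Each step is doubly stochastic, so it uses each flow and each fictitious transfer at most once. Thus all but $2T'M/L^2$ of the mass travels along known walks of cost at most $T'D$, with load at most $2T'\Lambda\kappa_v$ at $v$.

From this traffic retain exactly $\mu_u\mu_v/(2\mu(Q))$ for each ordered pair $u,v\in Q$. Each $v$ then sends and receives $\mu_v/2$. Call traffic *delivered* if it uses no fictitious transfer. Declare $v$ good in $Q$ if $\mu_v>0$ and at least $3\mu_v/8$ is delivered in each direction.

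The members that are not good have total mass at most $32T'M/L^2$. Raise $w^q$ to at least $2w^{q-1}$ on them. This secures (L2).

For (L3), let $\ell$ be given. For a good $v$, sum amount times $\ell$-length over the delivered traffic of $Q$ that leaves or enters $v$. Multiply by $16/\mu_v$ and call the result $\tau_{v,Q}$. Put $\tau_v=\sum_Q\tau_{v,Q}$. Then
$$\|w^{q-1}\tau\|=\sum\mu_v\tau_v\le64T'\Lambda\|\ell\|\le L^9\|\ell\|.$$
By Markov's inequality, a good node $u$ delivers at least $5\mu_u/16$ along walks of $\ell$-length at most $\tau_u$. Their ends comprise at least $5/8$ of the mass of $Q$. The same holds for the starts of the walks into a good node $v$. These two sets intersect, which gives a known path from $u$ to $v$ with $\ell$-length at most $\tau_u+\tau_v$ and cost at most $2T'D\le L^4\gamma_j$.

Finally, $M=O(\log n)\|w^{q-1}\|$. The increases in Step 3, those made for (L2), and the rounding together give
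$$\|w^q\|\le O(L^{-2}\log^3n)\,\|w^{q-1}\|+1/n\le\|w^{q-1}\|/L.$$
Since $\|w^0\|\le n^5$, there are $O(1)$ layers. Each uses $O(L^3\log^2n)$ applications of Proposition 5. Q.E.D.

When $\|w^q\|<1$, every path of cost at most $8n$ has type $(q,J)$. Proposition 5 then applies to all such paths.

## 7. The Complete Algorithm and Its Number of Scans

Let $\Gamma=\mathrm{OPT}(a^+)-\mathrm{OPT}(a^-)$, an integer that is initially at most $AR$. While $\Gamma>0$ we perform the following *cycle*.

Take an optimal dual solution $(m_i,p_j)$ for $a^+$, and let $\Omega$ be its value. Put
$$\bar a_{ij}=m_i+p_j-a_{ij},\qquad g=\frac{\Gamma}{640(1+\ln A)}.$$
For every possible matrix we have $\bar a\ge0$, and a complete flow $x$ has weight $\Omega-\sum\bar a_{ij}x_{ij}$. Starting from $x=0$, we build an integer flow on known links. Let $k$ be the supply not yet shipped. While $k>0$, perform the following steps.

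**Step 1 (Network):** Cancel cycles, without increasing $\sum\bar a_{ij}x_{ij}$, until the support of $x$ is a forest. Measure flow in units of $U=\max\{1,\lfloor k/n^3\rfloor\}$, and put $k'=k/U$. Form the following network.

- Every source and sink is a node of capacity $\lceil k'\rceil$.
- Every link gives an arc $i\to j$ of cost $1+\lfloor nk\,\bar a_{ij}/g\rfloor$.
- Every link with $x_{ij}\ge U$ also gives a node $(ij)$ of capacity $\min\{\lfloor x_{ij}/U\rfloor,\lceil k'\rceil\}$, with known arcs $j\to(ij)\to i$ of cost 1.

There are at most $n$ nodes, and all capacities are at most $n^4$. Only sources have unknown outgoing arcs, and a scan in this network is a threshold test as in Section 2.

**Step 2 (Routing):** Build the layers by Proposition 6. Apply Proposition 5 with the single cluster $V$ and
$$D=320n,\qquad\Lambda=1,\qquad F=k'/L.$$
The numbers $b^\pm$ are the remaining supplies and demands, in units of $U$, rounded down. If the outcome is (ii), end the cycle.

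**Step 3 (Augmentation):** There is a known integer flow of value $f=\max\{1,\lfloor F\rfloor\}$ and cost at most $Df$. If $F\ge1$ this follows from the integrality of minimum cost flows. If $F<1$, take one path of the known flow. Augment $x$ by $U$ times this integer flow.

**Proof of Proposition 1:** An augmentation ships $\Delta=fU\ge k/(2L)$ further units. It raises $\sum\bar a_{ij}x_{ij}$ by at most $320g\Delta/k$. A cycle therefore has $O(L\log2A)$ augmentations, and the ratios $\Delta/k$ sum to at most $1+\ln A$.

If the cycle reaches $k=0$, then $x$ is a complete flow on known links with weight at least $\Omega-\Gamma/2$. So $\Gamma$ is at least halved.

Suppose instead that the cycle ends with outcome (ii). We claim that no possible matrix has a complete flow $x^*$ with $\sum\bar a_{ij}x^*_{ij}\le g$.

If one did, decompose $x^*-x$ into cycles and simple paths from remaining supplies to remaining demands. The paths carry $k$ in total, and their total $\bar a$-cost on forward links is at most $g$. With the arc costs of Step 1, their average cost is thus at most $2n$. Discard the paths of cost more than $8n$, losing at most a quarter of the flow. Then reduce the rest so as to respect the rounded capacities, supplies and demands. This loses nothing if $U=1$, and at most $2n\le0.05k'$ units otherwise. There remains a flow in the network of value $f^*\ge0.7k'$.

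Sum (8) over this flow and use (7). We obtain
$$f^*-F-2L^{-3}k'\le(0.1+L^{-3})f^*+O(\log n)\,F .$$
This is false, since $F=k'/L$, and the claim follows.

In particular the claim applies to the new matrix $a^+$. So $\mathrm{OPT}(a^+)$ has fallen below $\Omega-g$.

In either case a cycle multiplies $\Gamma$ by at most $1-1/(640(1+\ln A))$. After $O(\log(2A)\log(2AR))$ cycles we have $\Gamma=0$, which is (1). Each cycle uses $n^{1+O(\sqrt\eta)}\log2A$ scans, by Propositions 5 and 6.

These bounds do not depend on the adversary. By the argument of Section 2, a single deterministic strategy achieves them on every matrix. Choosing $\eta$ sufficiently small gives the first bound of Proposition 1. For the assignment problem $A=N$, and the powers of $\log N$ are absorbed in $N^\varepsilon$. Q.E.D.
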